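# EXACT UNIFORM ACCURACY IN ESTIMATING POTENTIAL FUNCTIONS OF ONE-DIMENSIONAL GIBBS STATES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The local minimax error for estimating $e^f$ in sup-norm is determined, up to a factor $1+o(1)$, at every normalized Hölder potential $f$. Its order is $(\log\log n/n)^{\lambda(f)}$ exactly when the Aubry set of $f$ is finite, which holds on an open dense set of potentials. Otherwise $\log\log n$ is replaced by $(\log n)^{1-o(1)}$. One estimator, using no information about $f$, attains the optimal order almost surely at every potential. The threshold conjectured by Ji is replaced by its correct value.

Key Words and Phrases: Gibbs state, exact minimax error, adaptive estimator, Aubry set

Running Title: Exact Uniform Accuracy for Gibbs Potentials

## 1. Introduction and Background

Let $\Sigma^+$ be the space of sequences $x=(x_0,x_1,\dots)$ over $\{1,\dots,r\}$, $r\ge2$, and let $\sigma$ be the shift. Write $S_mf=\sum_{j<m}f\circ\sigma^j$, and let $[w]$ be the set of sequences beginning with the word $w$. A Hölder potential $f$ is *normalized* if $\sum_b e^{f(bx)}=1$ for all $x$. Its Gibbs state is the invariant probability measure $\mu_f$ satisfying

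$$\mu_f[x_0\dots x_{m-1}]\asymp \exp S_mf(x).\tag{1.1}$$

Here $\asymp$ means that the ratio is bounded above and below by positive constants. We observe $X_0,\dots,X_{n-1}$, where $X$ has law $P_f=\mu_f$, and estimate $g=e^f$ in sup-norm.

Suppose that the variations of $f$ decay like $\rho^m$, and put $\alpha=-\log\rho$. Given a bound $K$ on the Hölder norm, Ji [10] obtained the almost sure rate $o(n^{-\lambda})$ for

$$\lambda<\Lambda=\frac{\alpha}{2\alpha+2K/(1-\rho)},\tag{1.2}$$

and conjectured that no estimator reaches $\Lambda$. Estimators of the potential were also studied by Maume-Deschamps [13].

The strongest upper bounds we know are the oracle inequalities of Belloni and Oliveira [1] and Oliveira [15] for processes with long memory. They balance the bias of a context against $(\log n/N)^{1/2}$, where $N$ is its number of occurrences. Applied to the reversed sample, they give the rate

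$$(\log n/n)^{\lambda(f)},\qquad \lambda(f)=\frac{\alpha}{2\alpha+a(f)},\qquad a(f)=\max_\nu\int(-f)\,d\nu,\tag{1.3}$$

where $\nu$ ranges over invariant probability measures. This already improves (1.2), and we regard it as known. A minimax lower bound is given in [1] for polynomially decaying variations.

We show that (1.3) is not optimal for a typical potential, and we find the optimal error at every potential. Theorem 2.3 gives an adaptive estimator. Theorem 2.4 gives matching upper and lower bounds, including the constant. Theorem 2.5 identifies the rate: (1.3) is optimal if and only if the Aubry set has positive entropy.

Iterated logarithms have appeared in two related problems. Morris and Jurga [14] found them in bounds for the cover time of the chaos game with independent letters. Skórski [17] found, up to constants, the worst-case sample size for learning binary Markov chains of known order $d$ and small bias. It contains $\log d$ rather than $d$, because few words have nearly minimal probability. The same mechanism operates in case (i) of Theorem 2.5. Here, however, the memory is infinite, and the answer is specific to each potential and asymptotically exact.

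Several tools are borrowed. The step-length is selected by Lepski's method [12]. The kernel and the prior in Theorem 2.4 adapt those of Korostelev [11] and Donoho [5] for regression; see Gaïffas [7] for random designs with a density. The truncated second moment argument is familiar from signal detection [8].

We now collect the background. The letters $c,C$ denote positive constants that may change from line to line.

(1) **Hölder continuity:** Put $d(x,y)=\rho^k$, where $k$ is the length of the longest common prefix of $x$ and $y$. Let $\operatorname{var}_kf$ be the largest oscillation of $f$ on a cylinder of length $k$, and set

$$|f|_\rho=\sup_{k\ge0}\rho^{-k}\operatorname{var}_kf,\qquad \|f\|_\rho=|f|_\rho+\|f\|_\infty .$$

Thus $|f|_\rho$ is the Lipschitz constant for $d$. Let $\mathcal F_\rho$ be the Banach space of real functions of finite norm, and $\mathcal H_\rho$ the set of its normalized elements.

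(2) **Normalized potentials:** Adding a constant and a coboundary $\chi\circ\sigma-\chi$, $\chi\in\mathcal F_\rho$, turns each $f\in\mathcal F_\rho$ into a unique $\tilde f\in\mathcal H_\rho$. The map $f\mapsto\tilde f$ is continuous. For $f\in\mathcal H_\rho$, the operator $\mathcal L_f\varphi(y)=\sum_b g(by)\varphi(by)$ fixes constants and preserves $\mu_f$-integrals. Moreover, $\mathcal L_f^k\varphi(y)$ is the conditional mean of $\varphi(X)$ given $\sigma^kX=y$. See [2], [16]. In particular,

$$P_f(X_j=b\mid Y_j)=g(bY_j),\qquad\text{where } Y_j=\sigma^{j+1}X .$$

All martingales below run in the direction of decreasing $j$.

(3) **The Aubry set:** Let $f\in\mathcal F_\rho$ and $a=a(f)$. For a nonempty word $w$ with periodic extension $w^\infty$, put

$$\kappa(w)=S_{|w|}(f+a)(w^\infty)\ge0 .$$

Call $u$ a *ground word* if $\inf\{\kappa(v):v^\infty\in[u]\}=0$. The *Aubry set* $\Omega_f$ consists of the sequences all of whose prefixes are ground words (cf. [4]). Neither $\kappa$ nor $\Omega_f$ is changed by normalization.

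**Theorem 1.1** (Mañé's lemma; see [4], [9]). *There is $\chi\in\mathcal F_\rho$ such that $\phi=f+a+\chi\circ\sigma-\chi\ge0$.*

With $D=\sum_{k\ge1}\operatorname{var}_k\phi$, we have

$$\kappa(w)=S_{|w|}\phi(w^\infty),\qquad |\kappa(w)-S_{|w|}\phi(x)|\le D\quad\text{for }x\in[w].\tag{1.4}$$

The function $\phi$ vanishes on the support of any measure attaining $a(f)$. Hence there are words of every length with $\kappa\le D$. For $f\in\mathcal H_\rho$, (1.1) therefore gives

$$\mu_f[w]\asymp e^{-a|w|+\kappa(w)},\qquad \min_{|w|=m}\mu_f[w]\asymp e^{-am}.\tag{1.5}$$

In particular $a\ge\log r$.

**Theorem 1.2** (Contreras [3]). *For $f$ in an open dense subset of $\mathcal F_\rho$, the maximum $a(f)$ is attained by a unique measure, and this measure is carried by a periodic orbit.*

(4) **A martingale inequality:**

**Theorem 1.3** (Freedman [6]). *Let $Z$ be a finite martingale starting at $0$, with increments bounded by $B$ in absolute value. Let $\langle Z\rangle$ be the sum of their conditional variances. Then for $x,v>0$,*

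$$P\big(\max_i|Z_i|\ge x,\ \langle Z\rangle\le v\big)\le2\exp\{-x^2/(2v+2Bx)\}.$$

## 2. Construction of Optimal Estimators for $e^f$

Fix $f\in\mathcal H_\rho$. The difficulty of estimation depends both on how rare the rarest words are and on how many words are nearly as rare. To record both, define $V_m$ and $H_m$ for $m\ge1$ by

$$\sum_{|w|=m}\exp(-V_m\,\mu_f[w])=1,\qquad H_m=e^{-am}V_m.\tag{2.1}$$

By (1.5), for every $A\ge1$,

$$\sum_{|w|=m}\exp(-AV_m\,\mu_f[w])\le e^{-c(A-1)H_m}.\tag{2.2}$$

For large $n$, let $m_n$ be the largest $m$ with $V_m\le n\rho^{2m}$, and put $\psi_n=\rho^{m_n}$.

**Lemma 2.1.** *We have $c\log m\le H_m\le Cm$. Moreover $\psi_{2n}\asymp\psi_n$, and*

$$n\psi_n^2\asymp V_{m_n},\qquad m_n\sim\frac{\log n}{2\alpha+a},\qquad \psi_n\asymp(H_{m_n}/n)^{\lambda(f)}.\tag{2.3}$$

**Proof.** By (1.1), changing one letter of a word changes its probability by a bounded factor. So at least $m$ words of length $m$ have probability at most $Ce^{-am}$. Then (2.1) gives $me^{-CH_m}\le1\le r^me^{-cH_m}$, which is the first assertion.

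Extending a word lowers its probability, so $V_m$ increases. Hence $m_n\ge m_{2n}-i$ as soon as $2\rho^{2i}\le1$, and $\psi_{2n}\asymp\psi_n$.

Next, $\mu_f[bw]\ge\gamma\mu_f[w]$ with $\gamma=\min g$. By (2.2), for large $m$,

$$\sum_{|w|=m+1}\exp(-2\gamma^{-1}V_m\,\mu_f[w])\le re^{-cH_m}\le1 .$$

Thus $V_{m+1}\le2V_m/\gamma$. The maximality of $m_n$ now gives $n\psi_n^2\asymp V_{m_n}=H_{m_n}\psi_n^{-a/\alpha}$, and (2.3) follows. ∎

**Construction of the Estimator $T_n$**

Put $\ell=\log n$, $M=\lceil\log_2n\rceil$ and $J=\{0,\dots,n-M-1\}$. For $|w|=m\le M$ and $x\in[w]$, define

$$N(w)=\#\{j\in J:Y_j\in[w]\},\qquad R_m(bx)=\frac{\#\{j\in J:X_j=b,\ Y_j\in[w]\}}{N(w)} .$$

Apart from end effects, $R_m$ is the sample transition function of [10].

**Procedure 2.2.** First let $n$ be a power of $2$. Call $m\in\{1,\dots,M\}$ *admissible* if $N(w)\ge2\ell^6$ whenever $|w|=m$. For admissible $m$, define $s_m>0$ by

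$$\sum_{|w|=m}\exp\{-s_m^2N(w)\}=\ell^{-3}.\tag{2.4}$$

Let $\hat m$ be the least admissible $m$ such that $\|R_m-R_{m'}\|_\infty\le4s_{m'}$ for every admissible $m'\ge m$. Set $T_n=R_{\hat m}$, or $T_n=1/r$ if no $m$ is admissible. For $2^i<n<2^{i+1}$, set $T_n=T_{2^i}$.

The procedure involves neither $\rho$ nor a bound on $f$. We assess it at $f$ and on the neighbourhoods

$$U_n=\{f'\in\mathcal H_\rho:\ |e^{f'}-e^f|_\rho\le L,\ \ \|e^{f'}-e^f\|_\infty\le\ell^{-2}\},$$

where $L>0$ is arbitrary. The radius $\ell^{-2}$ is much larger than $\psi_n$.

**Theorem 2.3.** *For every $\rho\in(0,1)$, $f\in\mathcal H_\rho$ and $L>0$, there is a constant $C$ such that*

$$\limsup_{n\to\infty}\psi_n^{-1}\|T_n-e^f\|_\infty\le C\quad\text{a.s. under }\mu_f,$$

*and, for all large $n$,*

$$\sup_{f'\in U_n}P_{f'}\big(\|T_n-e^{f'}\|_\infty>C\psi_n\big)\le C\ell^{-2}.$$

To state the exact error, define for $|w|=m_n$ and $\epsilon\ge0$

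$$I_n(w,\epsilon)=\min_{b,\ x\in[w]}\ \frac{n\int\big(\epsilon-L\rho\,d(x,y)\big)_+^2\,\mu_f(dy)}{2g(bx)(1-g(bx))}.\tag{2.5}$$

This is continuous in $\epsilon$, vanishes only at $\epsilon=0$, and satisfies

$$I_n(w,t\epsilon)\ge t^2I_n(w,\epsilon),\qquad t\ge1.\tag{2.6}$$

So there is a unique $\epsilon_n>0$ with

$$\sum_{|w|=m_n}\exp\{-I_n(w,\epsilon_n)\}=1.\tag{2.7}$$

**Theorem 2.4.** *For every $f\in\mathcal H_\rho$ and $L>0$ we have $\epsilon_n\asymp\psi_n$, and*

$$\lim_{n\to\infty}\ \inf_T\ \sup_{f'\in U_n}P_{f'}\big(\|T-e^{f'}\|_\infty>t\epsilon_n\big)=\begin{cases}1,&0<t<1,\\ 0,&t>1.\end{cases}$$

*The infimum is over all estimators based on $X_0,\dots,X_{n-1}$.*

Thus $T_n$ has the optimal order at every potential. The estimator that attains the constant uses the specification $(f,\rho,L)$ of $U_n$; we do not claim the constant for $T_n$.

**Theorem 2.5.** *Let $f\in\mathcal H_\rho$.*

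(i) *If $\Omega_f$ is finite, then $\psi_n\asymp(\log\log n/n)^{\lambda(f)}$.*

(ii) *If $\Omega_f$ is infinite and has zero topological entropy, then $\psi_n=\big((\log n)^{1-o(1)}/n\big)^{\lambda(f)}$ and $\psi_n=o\big((\log n/n)^{\lambda(f)}\big)$.*

(iii) *If $\Omega_f$ has positive topological entropy, then $\psi_n\asymp(\log n/n)^{\lambda(f)}$.*

*All three cases occur, and* (i) *holds on an open dense subset of $\mathcal H_\rho$.*

In particular, no potential has optimal rate $((\log n)^s/n)^{\lambda(f)}$ with $0\le s<1$. Theorems 2.3 and 2.4 are proved in Section 3, and Theorem 2.5 in Section 4.

## 3. Large Deviation Probabilities and Likelihood Ratios

The first lemma is the classical mixing property. We include the standard cone argument because we need uniform constants.

**Lemma 3.1.** *Let $f\in\mathcal H_\rho$ and $|f|_\rho\le K$. There are $C$ and $\beta\in(0,1)$, depending only on $K$ and $\rho$, such that for all $w$, $y$ and $k\ge0$,*

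$$\big|\mathcal L_f^{|w|+k}1_{[w]}(y)/\mu_f[w]-1\big|\le C\beta^k .$$

**Proof.** Put $B=2\rho K/(1-\rho)$. Let $\mathcal C$ be the set of positive $\varphi$ with $\int\varphi\,d\mu_f=1$ and $|\log\varphi|_\rho\le B$. Its elements lie between $e^{-B}$ and $e^B$. It contains $\mathcal L_f^{|w|}1_{[w]}/\mu_f[w]$, because $\mathcal L_f^{|w|}1_{[w]}(y)=\exp S_{|w|}f(wy)$.

For $\varphi\in\mathcal C$ we have $|\log\mathcal L_f\varphi|_\rho\le\rho(B+K)=(1+\rho)B/2$. Put $\delta=e^{-B}(1-\rho)/2$. Subtracting $\delta$ from $\mathcal L_f\varphi$ multiplies this bound by at most $(1-\delta e^B)^{-1}=2/(1+\rho)$. So $\mathcal L_f\varphi=\delta+(1-\delta)\varphi_1$ with $\varphi_1\in\mathcal C$. Iterating gives $\mathcal L_f^k\varphi-1=(1-\delta)^k(\varphi_k-1)$ with $\varphi_k\in\mathcal C$. ∎

For the rest of this section $f,\rho,L$ are fixed, $n$ is large, and all estimates are uniform in $f'\in U_n$. We write $g'=e^{f'}$. The norms $\|f'\|_\rho$ are bounded, so Lemma 3.1 applies uniformly.

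**Lemma 3.2.** (i) *$\mu_{f'}[w]/\mu_f[w]\to1$ uniformly for $|w|\le M$.*

(ii) *Let $G_n$ be the event that*

$$|N(w)-n\mu_{f'}[w]|\le\ell^{-1}\max(n\mu_{f'}[w],\ell^6)\quad\text{for all }|w|\le M .$$

*Then $P_{f'}(G_n^c)\le n^{-2}$.*

**Proof.** (i) By Lemma 3.1, $\mu_{f'}[w]=(1+O(\beta^M))\mathcal L_{f'}^{2M}1_{[w]}(y)$, and likewise for $f$. The ratio of the two iterates lies between $\exp(\pm2M\|f'-f\|_\infty)$, and $M\|f'-f\|_\infty=O(1/\ell)$.

(ii) Put $q=\lceil\ell^2\rceil$ and $z=\max(n\mu_{f'}[w],\ell^6)$. Given $Y_{j+q}$, the indicator of $Y_j\in[w]$ has mean $\mu_{f'}[w](1+O(\beta^{q-M}))$. The sum of these means over $J$ differs from $n\mu_{f'}[w]$ by $o(z/\ell)$.

Along each residue class modulo $q$, the centered indicators are martingale differences with total conditional variance at most $2z/q$. By Theorem 1.3, their sum exceeds $z/(2q\ell)$ in absolute value with probability at most $2\exp(-cz/(q\ell^2))\le2e^{-c\ell^2}$. There are only $n^{O(1)}$ words and classes. ∎

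Fix $k\ge0$ and put $\bar m=m_n+k$. Since $2\alpha+a>\log2$, we have $\bar m\le M$. By (1.5) and (2.3),

$$n\psi_n^2\min_{|w|=\bar m}\mu_f[w]\asymp H_{m_n}\to\infty.\tag{3.1}$$

In particular, $n\mu_f[w]$ exceeds a positive power of $n$ for these words. So on $G_n$,

$$\sum_{j\in J}F(Y_j)=(1+o(1))\,n\int F\,d\mu_f\tag{3.2}$$

uniformly over all $F\ge0$ that depend only on the first $\bar m$ coordinates.

For a given letter $b$, write $\xi_j=1\{X_j=b\}-g'(bY_j)$. Under $P_{f'}$ these are martingale differences.

**Proof of Theorem 2.3.** Let $n$ be a power of $2$. Call $m\le M$ *regular* if $n\mu_{f'}[w]\ge\ell^6$ whenever $|w|=m$. On $G_n$ every admissible $m$ is regular.

For regular $m$, define the nonrandom number $\bar s_m$ by (2.4) with $n\mu_{f'}[w]$ in place of $N(w)$. Then $\bar s_m^2\le\ell^{-6}\log(r^M\ell^3)\to0$. On $G_n$, for admissible $m$, both $N(w)/(n\mu_{f'}[w])$ and $s_m/\bar s_m$ are $1+O(1/\ell)$.

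Apply Theorem 1.3 to $Z=\sum_{j\in J}1\{Y_j\in[w]\}\xi_j$ with

$$B=1,\qquad v=0.3\,n\mu_{f'}[w],\qquad x=0.9\,\bar s_m\,n\mu_{f'}[w].$$

This gives

$$P_{f'}\big(G_n,\ m\text{ admissible},\ |Z|>s_mN(w)\big)\le2\exp(-\bar s_m^2\,n\mu_{f'}[w]).$$

The sum over $b$, $w$ and regular $m$ is at most $2rM\ell^{-3}$. So, outside an event of probability $O(\ell^{-2})$, the event $G_n$ occurs and

$$\|R_m-g'\|_\infty\le s_m+(|g|_\rho+L)\rho^m\quad\text{for all admissible }m.\tag{3.3}$$

Assume from now on that both hold.

By (3.2), (2.1) and (2.4), $2ns_{m_n}^2\ge V_{m_n}$, so $s_{m_n}\ge c_1\psi_n$ for some constant $c_1>0$. Choose $k$ with $(|g|_\rho+L)\rho^k\le c_1$. By (3.2), $\bar m=m_n+k$ is admissible. Since $s_m$ increases with $m$, (3.3) gives $\|R_m-g'\|_\infty\le2s_m$ for all admissible $m\ge\bar m$. Therefore $\hat m\le\bar m$, and

$$\|T_n-g'\|_\infty\le\|R_{\hat m}-R_{\bar m}\|_\infty+\|R_{\bar m}-g'\|_\infty\le6s_{\bar m}.$$

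Finally, $H_{\bar m}\ge c\log\ell$. So for a large constant $A$, the right side of (2.2) at $m=\bar m$ is at most $\ell^{-3}$. As $N(w)\ge n\mu_f[w]/2$ for $|w|=\bar m$, we obtain $s_{\bar m}^2\le2AV_{\bar m}/n\le C\psi_n^2$.

This proves the probability bound along $n=2^i$. The bounds are $O(i^{-2})$, so the Borel–Cantelli lemma gives the almost sure statement along this sequence. Both extend to all $n$, because $U_n$ and $\psi_n$ decrease and $\psi_{2n}\asymp\psi_n$. ∎

**Lemma 3.3.** *We have $\epsilon_n\asymp\psi_n$. The numbers $I_w=I_n(w,\epsilon_n)$ satisfy $\min_wI_w\to\infty$.*

**Proof.** At $\epsilon=L\psi_n$, the integrand in (2.5) vanishes off $[w]$. On $[w]$ it lies between $(1-\rho)^2\epsilon^2$ and $\epsilon^2$. Thus $I_n(w,L\psi_n)\asymp V_{m_n}\mu_f[w]$. By (2.6), for a large constant $t$,

$$I_n(w,L\psi_n/t)\le V_{m_n}\mu_f[w]\le I_n(w,tL\psi_n).$$

Comparing (2.1) with (2.7) gives $\epsilon_n\asymp\psi_n$. At $\epsilon=\epsilon_n$, the integrand is at least $\epsilon_n^2/4$ on a cylinder of length $m_n+O(1)$, so (3.1) applies. ∎

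In the next two proofs put $\bar d=\max(d,\rho^{\bar m})$. This function depends only on the first $\bar m$ coordinates of its arguments.

**Proof of Theorem 2.4 for $t>1$.** Take $\eta>0$ with $1+3\eta\le t$. By Lemma 3.3 we can fix $k$ so that $(L+|g|_\rho)\rho^{\bar m}\le\eta\epsilon_n$. Put $\epsilon=(1+2\eta)\epsilon_n$ and $F_x(y)=(\epsilon-L\rho\,\bar d(x,y))_+$. Then

$$F_x(y)\ge(1+\eta)\big(\epsilon_n-L\rho\,d(x,y)\big)_+.\tag{3.4}$$

Let $\bar Y_j$ consist of the first $\bar m$ letters of $Y_j$ followed by $1^\infty$. Define

$$T(bx)=g(bx)+\frac{\sum_{j\in J}F_x(Y_j)\big(1\{X_j=b\}-g(b\bar Y_j)\big)}{\sum_{j\in J}F_x(Y_j)},$$

with $0/0=0$. The denominator is positive on $G_n$.

Let $h=g'-g$. Whenever $F_x(Y_j)>0$,

$$|h(bY_j)-h(bx)|\le L\rho\,\bar d(x,Y_j)=\epsilon-F_x(Y_j).$$

Also $|g(bY_j)-g(b\bar Y_j)|\le\eta\epsilon_n$. Hence on $G_n$,

$$|T(bx)-g'(bx)|\le(1+3\eta)\epsilon_n+\frac{\big|\sum F_x(Y_j)\xi_j\big|-\sum F_x(Y_j)^2}{\sum F_x(Y_j)}.\tag{3.5}$$

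Put $A=n\int F_x^2\,d\mu_f$. On $G_n$, (3.2) gives $\sum F_x(Y_j)^2=(1+o(1))A$. Since $g'(by)=g(bx)+o(1)$ on the support of $F_x$, the martingale $\sum F_x(Y_j)\xi_j$ has total conditional variance $(1+o(1))g(bx)(1-g(bx))A$ on $G_n$. Its increments are bounded by $\epsilon\to0$.

Let $w$ be the prefix of $x$ of length $m_n$. By Theorem 1.3 and (3.4), the probability that $G_n$ occurs and the last term of (3.5) is positive is at most

$$2\exp\Big\{-\frac{(1-o(1))A}{2g(bx)(1-g(bx))}\Big\}\le2e^{-(1+\eta)I_w}.$$

This event depends on $x$ only through its first $\bar m$ letters. By (2.7), the union over all $b$ and $x$ has probability at most $2r^{k+1}\exp(-\eta\min_wI_w)$, which tends to $0$. ∎

**Proof of Theorem 2.4 for $t<1$.** We perturb $g$ by disjoint bumps with unknown signs, and show that no rule recovers all the signs.

*Step 1: the alternatives.* Take $\eta\in(0,1)$ with $t<(1-\eta)^2$. Fix $k$ so that

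$$L\rho^{m_n-k}\ge2\epsilon_n,\qquad L\rho^{\bar m}\le\eta\epsilon_n .$$

Let $u$ range over the words of length $m_n-k$. Among the extensions $w$ of $u$ of length $m_n$, choose one with the least $I_w$. Call this value $I_u$, and let $(b_u,x_u)$ attain the corresponding minimum in (2.5). By (2.7), $\sum_ue^{-I_u}\ge r^{-k}$. So the probability weights $\pi_u$ proportional to $e^{-I_u}$ satisfy

$$\pi_u\le r^ke^{-I_u}.\tag{3.6}$$

Put $p_u=g(b_ux_u)$ and

$$F_u(y)=(1-\eta)\big(\epsilon_n-L\rho\,\bar d(x_u,y)\big)_+,\qquad h_u(by)=F_u(y)\,\frac{1\{b=b_u\}-g(bx_u)}{1-p_u}.$$

Then $F_u$ vanishes off $[u]$, $|h_u(by)|\le F_u(y)$, and

$$\sum_bh_u(by)=0,\qquad\sum_b\frac{h_u(by)^2}{g(bx_u)}=\frac{F_u(y)^2}{p_u(1-p_u)}.\tag{3.7}$$

For $\theta=(\theta_u)$ with $|\theta_u|\le1$, let $g_\theta=g+\sum_u\theta_uh_u$. Clearly $\|g_\theta-g\|_\infty\le\epsilon_n$. On each cylinder $[bu]$, the function $g_\theta-g$ is $L$-Lipschitz. Points in different such cylinders are at distance at least $\rho^{m_n-k}\ge2\epsilon_n/L$. Hence $|g_\theta-g|_\rho\le L$, and $\log g_\theta\in U_n$.

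On a cylinder of length $\bar m$ about $x_u$ we have $F_u\ge(1-\eta)^2\epsilon_n$. So distinct sign vectors $\theta,\theta'$ satisfy

$$\|g_\theta-g_{\theta'}\|_\infty>2t\epsilon_n.\tag{3.8}$$

By the same bound and (3.1), the numbers $A_u=n\int F_u^2\,d\mu_f\big/\big(2p_u(1-p_u)\big)$ satisfy $\min_uA_u\to\infty$. Since $\bar d\ge d$, we also have

$$A_u\le(1-\eta)^2I_u.\tag{3.9}$$

*Step 2: likelihood ratios.* Put $n'=n+M$. Let $Q_\theta$ be the Gibbs state of $\log g_\theta$ conditioned on $\sigma^{n'}X=1^\infty$. That is, its probability mass function is $\prod_{j<n'}g_\theta(X_jY_j)$. By Lemma 3.1, this conditioning changes the law of the sample by $O(\beta^M)$ in total variation. We may therefore work with $Q_\theta$.

Suppose that $\theta$ and $\theta'$ differ only in coordinate $u$, by an amount $s$. Put

$$Z_i=\sum_{i\le j<n'}\log\frac{g_\theta}{g_{\theta'}}(X_jY_j).$$

We claim that under $Q_\theta$, uniformly in $u,\theta,\theta'$,

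$$Z_0=(s^2+o_P(1))A_u,\qquad\max_iZ_i\le(s^2+o_P(1))A_u.\tag{3.10}$$

The $j$-th summand is bounded in absolute value by $CF_u(Y_j)$. By Taylor expansion and (3.7), its conditional mean given $Y_j$ is

$$(1+o(1))\,\frac{s^2F_u(Y_j)^2}{2p_u(1-p_u)}\ge0 .$$

The $2M$ indices outside $J$ contribute $o(1)$ to $\sum F_u(Y_j)^2$. So on $G_n$, by (3.2), the conditional means add up to $(s^2+o(1))A_u$ and the conditional variances add up to $O(A_u)$. Since $A_u\to\infty$, Theorem 1.3 shows that the maximum of the martingale part is $o_P(A_u)$ in absolute value. This proves (3.10).

*Step 3: one altered coordinate cannot be detected.* Fix a sign vector $\theta$. Let $\theta^u$ be obtained from it by replacing $\theta_u$ with $-\eta\theta_u$. We show that

$$\Big\|Q_\theta-\sum_u\pi_uQ_{\theta^u}\Big\|_{TV}\to0\quad\text{uniformly in }\theta.\tag{3.11}$$

Under $Q_\theta$, the products

$$W_u(i)=\prod_{i\le j<n'}\frac{g_{\theta^u}}{g_\theta}(X_jY_j)$$

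are martingales of mean one, and each factor is at most $2$. Fix $\zeta>0$. Stop $W_u$ when it first exceeds $\zeta/\pi_u$, a level greater than $1$ for large $n$. Let $B_u$ be the event that this happens, and let $\bar W_u$ be the final value of the stopped martingale.

By (3.6), $\log(\zeta/\pi_u)\ge I_u-O(1)$. By (3.9), $(1+\eta)^2A_u\le(1-\eta^2)^2I_u$. So (3.10), applied under $Q_{\theta^u}$, gives $\max_uQ_{\theta^u}(B_u)\to0$.

The martingale $W_u$ moves at time $j$ only if $Y_j\in[u]$. No two of these martingales move together, so the $\bar W_u$ are uncorrelated under $Q_\theta$. They have mean one and satisfy $0\le\bar W_u\le2\zeta/\pi_u$. Therefore

$$\operatorname{Var}\Big(\sum_u\pi_u\bar W_u\Big)\le\sum_u\pi_u^2\,\frac{2\zeta}{\pi_u}=2\zeta .$$

By optional stopping,

$$E|W_u(0)-\bar W_u|\le E\big[(W_u(0)+\bar W_u)1_{B_u}\big]=2Q_{\theta^u}(B_u).$$

Thus $E|\sum_u\pi_uW_u(0)-1|\le\sqrt{2\zeta}+o(1)$. Since $\zeta$ is arbitrary, (3.11) follows.

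*Step 4: the signs cannot be recovered.* The $h_u$ have disjoint supports, so the likelihood of $\theta$ is proportional to $\prod_u\Gamma_u(\theta_u)$, where

$$\Gamma_u(s)=\prod_{j<n'}(1+sh_u/g)(X_jY_j).$$

For a sign vector $\theta$, let $E_\theta$ be the event that $\Gamma_u(-\theta_u)>\Gamma_u(\theta_u)$ for some $u$. Under $Q_{\theta^u}$, two applications of (3.10) give

$$\log\frac{\Gamma_u(-\theta_u)}{\Gamma_u(\theta_u)}=\big((1+\eta)^2-(1-\eta)^2+o_P(1)\big)A_u .$$

Hence $Q_{\theta^u}(E_\theta)\to1$ uniformly. By (3.11), $Q_\theta(E_\theta)\to1$ uniformly too.

On $E_\theta$, the vector $\theta$ does not maximize the likelihood among sign vectors. Maximum likelihood is the Bayes rule for the uniform prior on sign vectors. So the average probability of recovering $\theta$ tends to $0$, uniformly over all rules. By (3.8), an estimator within $t\epsilon_n$ of $g_\theta$ would recover $\theta$. This proves the theorem. ∎

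## 4. The Number of Rare Words

We now determine the growth of $H_m$. Write $\Omega=\Omega_f$, and let $\phi$ be as in Theorem 1.1.

**Lemma 4.1.** (i) *If $u$ is not a ground word, then it occurs at most $C_u(1+\kappa(w))$ times in any word $w$.*

(ii) *$\Omega$ is a nonempty subshift, its words are exactly the ground words, and $\phi=0$ on $\Omega$.*

**Proof.** (i) Choose $\delta>0$ such that $\kappa(v)\ge2\delta$ whenever $v^\infty\in[u]$. Choose $k\ge|u|$ with $\sum_{i>k}\operatorname{var}_i\phi\le\delta$. Let $x=w^\infty$.

Suppose that a word of length $k$ beginning with $u$ occurs in $x$ at positions $i<j$. Put $v=x_i\dots x_{j-1}$. Then $v^\infty$ and $\sigma^ix$ agree in their first $j-i+k$ letters. Hence $v^\infty\in[u]$, and

$$S_{j-i}\phi(\sigma^ix)\ge\kappa(v)-\delta\ge\delta .$$

Since $\phi\ge0$, this word occurs at no more than $1+\kappa(w)/\delta$ of the positions $0,\dots,|w|-1$. There are at most $r^k$ such words.

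(ii) Subwords of ground words are ground words, because $\kappa$ is invariant under cyclic rotation. Every ground word extends on the right to a longer one, because the alphabet is finite. Some letter is a ground word, by (i) and the existence of arbitrarily long words with $\kappa\le D$. This proves the first two assertions. Finally, each $x\in\Omega$ is a limit of points $v^\infty$ with $0\le\phi(v^\infty)\le\kappa(v)\to0$. ∎

Let $\mathcal N_m(t)$ be the number of words of length $m$ with $\kappa(w)\le t$.

**Lemma 4.2.** (i) *For each fixed $t\ge D$, we have $H_m\ge c_t\log\mathcal N_m(t)$.*

(ii) *If $A\ge1$ and $\mathcal N_m(t)\le e^{At}$ for all integers $t\ge1$, then $H_m\le C_0A$, where $C_0$ depends only on $f$.*

**Proof.** By (1.5) and (2.1), $\mathcal N_m(t)\exp(-Ce^tH_m)\le1$, which gives (i).

For (ii), (1.5) gives $\mu_f[w]\ge c_0e^{-am}(1+\kappa(w))$. Put $v=2Ae^{am}/c_0$. Grouping the words according to $t-1\le\kappa(w)<t$, we get

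$$\sum_{|w|=m}e^{-v\mu_f[w]}\le\sum_{t\ge1}e^{At}e^{-2At}<1 .$$

So $V_m\le v$. ∎

**Proof of Theorem 2.5.** By (2.3), it suffices to estimate $H_m$. Let $p_k$ be the number of ground words of length $k$. The entropy of $\Omega$ is $\lim_kk^{-1}\log p_k$.

*Case (i).* Choose $k$ so that distinct points of $\Omega$ have distinct prefixes of length $k$. Then a word of length $k$ has at most one extension to a ground word of length $k+1$. So any word is determined by its first $k$ letters together with the position and last letter of each non-ground subword of length $k+1$. By Lemma 4.1(i),

$$\mathcal N_m(t)\le r^k(1+rm)^{Ct},\qquad t\ge1 .$$

Lemmas 4.2(ii) and 2.1 give $H_m\asymp\log m$.

*Case (iii).* Ground words have $\kappa\le D$, by (1.4) and Lemma 4.1(ii). So $H_m\ge c\log p_m\ge cm$. With Lemma 2.1, this gives $H_m\asymp m$.

*Case (ii), upper bound.* Fix $k$, and cut a word of length $m$ into blocks of length $k$ and a remainder. If $\kappa(w)\le t$ with $t\ge1$, at most $C_kt$ blocks are not ground words. Hence

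$$\mathcal N_m(t)\le r^k\,p_k^{m/k}\,(1+mr^k)^{C_kt}.$$

By Lemma 4.2(ii), $\limsup_mH_m/m\le C_0k^{-1}\log p_k$. Letting $k\to\infty$ gives $H_m=o(m)$.

*Case (ii), lower bound.* Consider the Rauzy graph of order $k$. Its vertices are the ground words of length $k$. Each ground word of length $k+1$ is an edge from its prefix to its suffix.

Every edge $e$ lies on a closed walk. Indeed, there is $v$ with $v^\infty\in[e]$ and $\kappa(v)$ arbitrarily small. Take $\kappa(v)$ below the positive infima belonging to the finitely many non-ground words of length $k+1$. By rotation invariance, all subwords of $v^\infty$ of length $k+1$ are then edges.

Since $\Omega$ is infinite, some vertex has two outgoing edges. So there are two closed walks at this vertex, each of length at most $p_k$, with different first edges. Concatenating them freely produces sequences $x$ all of whose subwords of length $k+1$ are ground words. These sequences have at least $2^{\lfloor(m-k)/p_k\rfloor}$ distinct prefixes of length $m$. Because $\phi$ vanishes on $\Omega$, they satisfy $\phi(\sigma^jx)\le|\phi|_\rho\,\rho^k$ for all $j$.

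Now take $k=\lceil\alpha^{-1}\log m\rceil$. By (1.4), all these prefixes have $\kappa\le|\phi|_\rho+D$. Zero entropy gives $p_k=m^{o(1)}$. By Lemma 4.2(i),

$$H_m\ge c\lfloor(m-k)/p_k\rfloor=m^{1-o(1)} .$$

*Examples.* The constant potential has $\Omega=\Sigma^+$, so it falls under (iii). Let $Z$ be a Sturmian subshift, which is infinite, minimal and of zero entropy. For the normalization of $d(\cdot,Z)$ we may take $\phi=d(\cdot,Z)$. Lemma 4.1(ii) and minimality give $\Omega=Z$, so this potential falls under (ii).

*Genericity.* For each of the countably many periodic orbit measures $\nu$, let $\mathcal C_\nu$ be the closed set of $f\in\mathcal F_\rho$ for which $\nu$ attains $a(f)$. By Theorem 1.2 and Baire's theorem, $\mathcal O=\bigcup_\nu\operatorname{int}\mathcal C_\nu$ is open and dense. It is invariant under the addition of constants and coboundaries. Since $f\mapsto\tilde f$ is continuous and fixes $\mathcal H_\rho$, the set $\mathcal O\cap\mathcal H_\rho$ is open and dense in $\mathcal H_\rho$.

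Let $f\in\operatorname{int}\mathcal C_\nu$ and $\nu[u]=0$. For small $\delta>0$, the function $f'=f-\delta1_{[u]}$ lies in $\mathcal C_\nu$, so $a(f')=a(f)$. Whenever $v^\infty\in[u]$, we get $0\le\kappa_{f'}(v)\le\kappa_f(v)-\delta$. Thus $u$ is not a ground word for $f$. Hence $\Omega_f$ is contained in the support of $\nu$, which is finite. ∎

## 5. Remark on the conjecture of Ji

The conjecture in [10] concerns convergence at each fixed potential of a ball, so it needs a lower bound of a different kind from Theorem 2.4. The ball $\{f\in\mathcal H_\rho:\|f\|_\rho\le K\}$ has more than one element only if $K>\log r$.

**Theorem 5.1.** *Let $K>\log r$, and put*

$$a_K=\log\frac{1+\sqrt{1+4(r-1)e^K}}{2},\qquad\Lambda^*=\frac{\alpha}{2\alpha+a_K}.$$

*There are estimators $T_n$ such that $n^\lambda\|T_n-e^f\|_\infty\to0$ a.s. for every $f\in\mathcal H_\rho$ with $\|f\|_\rho\le K$ if and only if $\lambda<\Lambda^*$.*

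**Proof.** Let $f$ lie in the ball, and put $z=\|f\|_\infty$. Some transition probability equals $e^{-z}$, so another is at least $(1-e^{-z})/(r-1)$. Hence

$$K\ge z+\operatorname{var}_0f\ge2z+\log\frac{1-e^{-z}}{r-1},$$

which means $z\le a_K$. So $a(f)\le a_K$, and sufficiency follows from Theorem 2.3 and Lemma 2.1.

For necessity, put $p=e^{-a_K}$ and $q=(1-p)/(r-1)$. Then $p<q$ and $\log(1/p)+\log(q/p)=K$. For a sequence $\theta=(\theta_m)_{m\ge1}$ of zeros and ones, let

$$\Delta=\delta\sum_{m\ge1}\theta_m\rho^m1_{[1^m2]},$$

and define

$$g_\theta(1y)=p+\Delta(y),\qquad g_\theta(2y)=q-\Delta(y),\qquad g_\theta(by)=q\quad(b\ge3).$$

For small $\delta>0$, all values of $g_\theta$ lie in $[p,q]$, and $\operatorname{var}_k\log g_\theta\le\delta\rho^{k-1}/p\le\rho^k\log(q/p)$ for $k\ge1$. So $\|\log g_\theta\|_\rho\le K$. The Gibbs state $P_\theta$ of $\log g_\theta$ satisfies

$$P_\theta[1^m2]\le\prod_{0\le i<m}(p+\delta\rho^i)\le Cp^m .$$

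Let $\theta$ and $\theta'$ differ only in coordinate $m$, and condition both laws on $\sigma^{2n}X=1^\infty$. Their transition probabilities differ only when $Y_j\in[1^m2]$. This requires the word $1^m2$ to lie within the first $2n$ coordinates, so by Lemma 3.1 it has probability at most $Cp^m$. By the chain rule, the relative entropy of the two conditioned laws is at most $Cn\rho^{2m}p^m$.

Take $n=n_m=\lfloor c(\rho^2p)^{-m}\rfloor$ with $c$ small. By Pinsker's inequality and Lemma 3.1, the laws of the sample under $P_\theta$ and $P_{\theta'}$ are within $1/2$ in total variation for large $m$. Also $\|g_\theta-g_{\theta'}\|_\infty=\delta\rho^m$. So for any estimator, the two probabilities of an error of at least $\delta\rho^m/2$ add up to at least $1/2$. Averaging over independent fair $\theta_1,\theta_2,\dots$ gives

$$\int P_\theta\big(\|T_{n_m}-g_\theta\|_\infty\ge\delta\rho^m/2\big)\,d\theta\ge\tfrac14 .$$

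Now $\rho^m\asymp n_m^{-\Lambda^*}$. If $n^{\Lambda^*}\|T_n-g_\theta\|_\infty\to0$ a.s. for every $\theta$, the integral would tend to $0$ by bounded convergence. This is a contradiction. ∎

Since $a_K<K$, the threshold $\Lambda^*$ always exceeds the conjectured value $\Lambda$ in (1.2). For $r=2$, $\rho=1/2$ and $K=1$, we have $\Lambda\approx0.129$ and $\Lambda^*\approx0.317$.
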